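# Counting Down: A Short Proof of the Optimality Conditions for the Nonparametric Kiefer–Weiss Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fauß and Poor gave sufficient conditions for a sequential test and a distribution to form a minimax pair in the nonparametric Kiefer–Weiss problem. Their proof rests on a general theory of minimax sequential tests and on an analysis of the superdifferential of a cost function. Here, a self-contained proof is given that needs neither. Its core is one induction, which runs over the expected remaining sample size instead of over time. Two telescoping sums complete the argument. The theorem is obtained for an infinite horizon and general sample spaces, and its assumptions of time-homogeneity, integrality and attained suprema are shown to be unnecessary.

## Prologue

Noor tested coins by following a notebook, and her brother Emil, who called out the flips, did his best to keep her at the table. For every run of calls, the notebook said whether to stop and listed the number of flips still to be expected. To Emil's annoyance, the entry after heads always matched the entry after tails.

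"Suppose I made one of the runs more likely, and you knew," he said. "What would that cost you?" Noor replied that the number in the notebook was the highest rate he could charge. "If I may stop there, it costs me nothing. If I must go on, I pay for one flip, and you pass your extra weight on to the next line, where the number is smaller by one." Emil objected that the notebook had no last page. "It does not need one," she said. "I am counting down."

## 1 Introduction

A sequential test that is fast under both hypotheses can be slow when neither is true. Kiefer and Weiss [8] therefore proposed to control the largest expected sample size over a parametric family. Fauß and Poor [3] replaced this family by the set of all distributions of the observed sequence. Their main result, [3, Theorem 3.3], says that a test and a distribution are minimax optimal if the test follows a certain cost function and the distribution equalizes the expected remaining sample size after every step.

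This paper gives an elementary proof of that theorem. No result from the sequential analysis literature is used.

Section 2 reviews the earlier approaches. The theorem is stated in Section 3, and the inequality on which the proof turns is discussed in Section 4. Section 5 contains a small example, and Section 6 concludes. The three appendices contain all proofs.

### 1.1 Notation and Assumptions

The observations $X_1,X_2,\ldots$ take values in a measurable space $\mathcal X$ with a $\sigma$-finite measure $\mu$. The distributions on $\mathcal X$ that have a $\mu$-density form the set $\mathcal M_\mu$. Densities are finite-valued and written in lowercase. The set $\mathbb M_\mu$ consists of the distributions on $\mathcal X^{\mathbb N}$ under which every $\mathbf X_n=(X_1,\ldots,X_n)$ has a $\mu^n$-density.

Under the hypothesis $\mathcal H_i$, $i=1,2$, the sequence has distribution $\mathbb P_i=P_i^{\mathbb N}$, where $P_1,P_2\in\mathcal M_\mu$ and $P_1\ne P_2$. Hence,
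$$
\beta:=\int\sqrt{p_1p_2}\,\mathrm d\mu=1-\frac12\int\bigl(\sqrt{p_1}-\sqrt{p_2}\bigr)^2\,\mathrm d\mu<1 .
$$

A *history* $h$ is a finite sequence of observations. The empty history is $\varnothing$, and $hx$ is $h$ followed by $x\in\mathcal X$. A *policy* $\pi=(\psi,\delta)\in\Pi$ is a pair of measurable, $[0,1]$-valued functions of the history. At $h$, the test stops with probability $\psi_h$. If it stops, it accepts $\mathcal H_1$ with probability $\delta_h$. The probability $w_h$ that it has not stopped before reaching $h$ is given by
$$
w_\varnothing=1,\qquad w_{hx}=w_h(1-\psi_h). \tag{1}
$$
The expected sample size under $\mathbb P$ is
$$
\gamma(\pi,\mathbb P)=\sum_{n\ge0}\mathbb E_{\mathbb P}\bigl[w_{\mathbf X_n}(1-\psi_{\mathbf X_n})\bigr], \tag{2}
$$
and the error probabilities are
$$
\alpha_1(\pi)=\sum_{n\ge0}\mathbb E_{\mathbb P_1}\bigl[w_{\mathbf X_n}\psi_{\mathbf X_n}(1-\delta_{\mathbf X_n})\bigr],\qquad
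\alpha_2(\pi)=\sum_{n\ge0}\mathbb E_{\mathbb P_2}\bigl[w_{\mathbf X_n}\psi_{\mathbf X_n}\delta_{\mathbf X_n}\bigr]. \tag{3}
$$
Runs that never stop are not counted as errors. Counting them would only penalize the competitors of the optimal test, which will be seen to stop almost surely on every sequence.

## 2 Earlier Approaches

Readers who are only interested in the proof can continue with Section 3.

### 2.1 The Approach via General Minimax Tests

In [3], the problem is treated as an instance of the theory of Fauß, Zoubir and Poor [5]. The proof combines four ingredients:

- the general minimax results [5, Theorems 7 and 8];
- first-order conditions for the maximizers of a concave integral functional, which are assumed to exist;
- the integer slopes of the cost function [3, Theorem 3.2], whose proof involves differentiation under the integral sign [5, Lemma 3];
- the identification of the expected sample size with a supergradient of the cost function [5, Theorem 3].

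The last step is delicate. The cited theorem concerns the cost function of a problem with *fixed* distributions, whereas the cost function in [3] contains a supremum. Identifying the two presupposes that the candidate distribution attains this supremum, which is what has to be shown. Lemma 2 below proves the supergradient inequality without this knowledge. The other three ingredients can then be dropped.

### 2.2 The Approach via Sample Budgets

More recently, Fauss, Poor and Zoubir [4] solved a version of the problem in which the maximum expected sample size is constrained. They prove that an optimal policy exists, solve auxiliary problems with a limited number of randomizations, pass to a limiting Bellman equation, and show that its solution is piecewise linear in the sample budget. The outcome, [4, Theorem 4.9], is one explicit optimal stopping rule. That theorem does not single out a distribution against which the rule is a best response, and it does not address the conditions of [3]. To our knowledge, the argument in [3] is the only earlier proof of their sufficiency.

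### 2.3 Borrowed Ideas

The idea of reading the expected sample size as a slope is taken from [3, 5]. Several other devices used below are classical: contraction arguments in dynamic programming [1], the Bhattacharyya bound [7], the sufficiency of Lagrange multipliers [2], the comparison of allocations by shifting mass [6], and the verification of a stopping rule through its Bellman equation, for which see [9]. What is added here is the induction in Appendix B.

## 3 The Nonparametric Kiefer–Weiss Problem

For given $\lambda_1,\lambda_2>0$, the problem is
$$
\min_{\pi\in\Pi}\ \sup_{\mathbb P\in\mathbb M_\mu}L(\pi,\mathbb P),\qquad
L(\pi,\mathbb P):=\gamma(\pi,\mathbb P)+\lambda_1\alpha_1(\pi)+\lambda_2\alpha_2(\pi). \tag{4}
$$
Its cost function $\rho\colon\mathbb R_+^3\to\mathbb R_+$, with argument $\mathbf z=(z_0,z_1,z_2)$, is defined by
$$
\rho(\mathbf z)=\min\{\,g(\mathbf z),\ z_0+d(\mathbf z)\,\}, \tag{5}
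$$
where
$$
g(\mathbf z)=\min\{\lambda_1z_1,\lambda_2z_2\},\qquad
d(\mathbf z)=\sup_{P_0\in\mathcal M_\mu}\int\rho(z_0p_0,z_1p_1,z_2p_2)\,\mathrm d\mu . \tag{6}
$$
The first lemma confirms that this definition makes sense.

**Lemma 1 (The Cost Function).** *Equations (5) and (6) have exactly one nonnegative Borel solution $\rho$. It is the limit of the iterates of these equations started at $g$. Both $\rho$ and $d$ are nondecreasing.*

The proof, a routine contraction argument, is given in Appendix A.

Now consider a policy $\pi^*=(\psi^*,\delta^*)$ and a distribution $\mathbb Q_0\in\mathbb M_\mu$. The latter is specified by the distributions $Q_h\in\mathcal M_\mu$ of the observation that follows $h$, with $q_h(x)$ jointly measurable. The test statistic is the vector of likelihoods under $\mathbb Q_0$, $\mathbb P_1$ and $\mathbb P_2$:
$$
\mathbf z^\varnothing=(1,1,1),\qquad
\mathbf z^{hx}=\bigl(z_0^h\,q_h(x),\ z_1^h\,p_1(x),\ z_2^h\,p_2(x)\bigr). \tag{7}
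$$
Let $\gamma_h$ be the expected number of further samples that $\pi^*$ takes when it is started at $h$ and the observations are drawn from these conditional distributions. This number is defined for every $h$, including histories of probability zero. It satisfies $\gamma_\varnothing=\gamma(\pi^*,\mathbb Q_0)$ and, by conditioning on the first step,
$$
\gamma_h=(1-\psi_h^*)\Bigl(1+\int\gamma_{hx}\,Q_h(\mathrm dx)\Bigr). \tag{8}
$$

**Theorem 1 (Sufficient Optimality Conditions).** *Suppose that for every history $h$*
$$
\delta_h^*=\begin{cases}1,&\lambda_1z_1^h>\lambda_2z_2^h,\\ 0,&\lambda_1z_1^h<\lambda_2z_2^h,\end{cases}
\qquad
\psi_h^*=\begin{cases}1,&g(\mathbf z^h)<z_0^h+d(\mathbf z^h),\\ 0,&g(\mathbf z^h)>z_0^h+d(\mathbf z^h),\end{cases} \tag{9}
$$
*with any value in $[0,1]$ allowed in case of a tie, and that there is a number $c_h\in[0,\infty)$ such that*
$$
\gamma_{hx}\le c_h\quad\text{for all }x\in\mathcal X,\qquad
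\gamma_{hx}=c_h\quad\text{for }Q_h\text{-almost all }x. \tag{10}
$$
*Then, for every policy $\pi$ and every distribution $\mathbb P$ on $\mathcal X^{\mathbb N}$,*
$$
L(\pi^*,\mathbb P)\ \le\ L(\pi^*,\mathbb Q_0)=\rho(1,1,1)\ \le\ L(\pi,\mathbb Q_0). \tag{11}
$$
*In particular, $\pi^*$ solves (4) and $\mathbb Q_0$ is least favorable.*

The proof is given in Appendix C.

Theorem 3.3 of [3] is the case in which $\psi_h^*$, $\delta_h^*$, $Q_h$ and $c_h$ depend on $h$ only through $\mathbf z^h$, and $c_h$ is an integer. In that case, $\gamma_h$ is the quantity $\gamma_{\pi^*,\mathbb Q_0}(\mathbf z^h)$ of [3], and (9) and (10) are its conditions (30), (31), (33) and (34) at the point $\mathbf z^h$. The standing assumption of [3] that the supremum in (6) is attained is not made here.

## 4 Properties of the Expected Remaining Sample Size

The left inequality in (11) follows quickly from (10), since no observation leads to a longer expected test than those that $\mathbb Q_0$ produces. The difficulty lies in the right inequality. The stopping rule is designed against the supremum in (6), and the assumptions do not say that $Q_h$ attains it. The next lemma provides the link.

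**Lemma 2 (Sample Size as a Slope).** *Under the assumptions of Theorem 1, every history $h$ and every $t\ge0$ satisfy*
$$
\rho(t,z_1^h,z_2^h)\ \le\ \rho(\mathbf z^h)+\gamma_h\,(t-z_0^h). \tag{12}
$$

The proof is given in Appendix B. In words, placing additional probability on $h$ raises the cost at a rate of at most $\gamma_h$, and removing probability lowers it at a rate of at least $\gamma_h$. By (10), $Q_h$ already puts all its mass where this rate is largest, so nothing is gained by moving it.

An induction backwards in time has no starting point, because the test need not be truncated. Nor does $\gamma_h$ decrease along a run, because it can jump up after a randomized decision to continue. The proof therefore fixes a trial slope $k$ and compares it with $\gamma_h$. If $k\ge\gamma_h$, a jump is harmless, since it only occurs where stopping is optimal and the cost is flat to the right. If $k\le\gamma_h$, a jump only strengthens the comparison. In both cases, the question is either settled at $h$ or passed on to its successors with slope $k-1$.

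## 5 Example: A Two-Headed Coin

Let $\mathcal H_1$ describe a coin that always shows heads and $\mathcal H_2$ a fair coin. Let $\mu$ be the counting measure and $\lambda_1=\lambda_2=20$. Observing tails sets $z_1$, and hence $\rho$, to zero. Therefore $d(\mathbf z)=\rho(z_0,z_1,z_2/2)$ and
$$
\rho(\mathbf z)=\inf_{j\in\mathbb N_0}\bigl\{\,jz_0+20\min\{z_1,2^{-j}z_2\}\,\bigr\}.
$$
Let $\mathbb Q_0$ produce heads only. The test that accepts $\mathcal H_2$ as soon as tails appears, and $\mathcal H_1$ once four heads have been seen, satisfies (9). Here $\gamma_h=\max\{4-n,0\}$ if $h$ consists of $n$ heads, and $\gamma_h=0$ otherwise. Thus (10) holds, and the minimax cost is $4+20/16=5.25$. An example in which the stopping rule has to randomize is computed in [3, Section 5].

The example also shows why the conditions are imposed only at the states $\mathbf z^h$ rather than on all of $\mathbb R_+^3$. Started at the unreachable state $(0,1,1)$, the rule (9) never stops while heads appear. By (8) and (10), a finite expected remaining sample size would then have to fall by at least one with every such flip, which is impossible.

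## 6 Conclusion and Outlook

The sufficient optimality conditions for the nonparametric Kiefer–Weiss problem have been derived from the defining equation of the cost function and its monotonicity. No derivatives are taken, and no minimax theorem is invoked.

Like the result in [3], Theorem 1 verifies a given pair and does not construct one. For the construction of optimal policies, see [4]. A natural next question is whether the induction can be adapted to the smaller uncertainty sets considered in [5], where probability mass cannot be moved freely.

## A Proof of Lemma 1

For a Borel function $r$ with $0\le r\le g$, define
$$
(Tr)(\mathbf z)=\min\Bigl\{g(\mathbf z),\ z_0+\sup_{P_0\in\mathcal M_\mu}\int r(z_0p_0,z_1p_1,z_2p_2)\,\mathrm d\mu\Bigr\}.
$$
The function $v(\mathbf z)=\sqrt{\lambda_1\lambda_2z_1z_2}$ satisfies $g\le v$ and $\int v(z_0p_0,z_1p_1,z_2p_2)\,\mathrm d\mu=\beta v(\mathbf z)$. Hence,
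$$
|r-r'|\le\varepsilon v\quad\Longrightarrow\quad|Tr-Tr'|\le\beta\varepsilon v. \tag{13}
$$

If $r$ is nondecreasing, so is $Tr$. If $r$ is concave, so is $Tr$: with $f=z_0p_0$, the integral is jointly concave in $(f,z_1,z_2)$, and the constraint $\int f\,\mathrm d\mu=z_0$ is linear. Concavity is needed only for measurability. A finite concave function on $\mathbb R_+^3$ is continuous on the relative interior of each face, and therefore Borel.

The iterates $T^ng$ are thus well defined and nondecreasing in $\mathbf z$, and (13) gives $|T^{n+1}g-T^ng|\le\beta^nv$. They converge to a nondecreasing Borel function $\rho$ with $0\le\rho\le g$ and $|\rho-T^ng|\le\beta^nv/(1-\beta)$. Applying (13) again yields $T\rho=\rho$. By (6), $d$ is nondecreasing as well.

Finally, two nonnegative Borel solutions lie between $0$ and $g$, so they differ by at most $v$. By (13), they differ by at most $\beta^nv$ for every $n$, and hence coincide. ∎

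## B Proof of Lemma 2

Write $m_h=z_0^h$ and $g_h=g(\mathbf z^h)$, and let $\rho_h(t)$ and $d_h(t)$ be the values of $\rho$ and $d$ at $(t,z_1^h,z_2^h)$. In this notation, (5) and (6) read
$$
\rho_h(t)=\min\{g_h,\ t+d_h(t)\},\qquad
d_h(t)=\sup_{f\ge0,\ \int f\,\mathrm d\mu=t}\ \int\rho_{hx}(f(x))\,\mu(\mathrm dx). \tag{14}
$$
The integrals are finite since $0\le\rho_{hx}\le\lambda_1z_1^hp_1(x)$. Moreover, (7), (8) and (10) give
$$
\int m_{hx}\,\mu(\mathrm dx)=m_h,\qquad \gamma_h=(1-\psi_h^*)(1+c_h)<\infty. \tag{15}
$$

The lemma is the case $s=m_h$, $k=\gamma_h$ of the following claim.

**Claim.** *Let $k\in\mathbb R$. For all histories $h$ and all $s,t\ge0$, the inequality*
$$
\rho_h(t)\le\rho_h(s)+k(t-s) \tag{16}
$$
*holds in each of the two cases*

- *(a) $m_h\le s\le t$ and $k\ge\gamma_h$;*
- *(b) $t\le s\le m_h$ and $k\le\gamma_h$.*

For $k<0$, only (b) can occur, and (16) holds because $\rho_h$ is nondecreasing. It therefore suffices to prove the claim for $k\ge0$, assuming it for $k-1$.

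*The test stops.* Suppose that $\psi_h^*>0$ in case (a). Then $\rho_h(m_h)=g_h$ by (9), so that $\rho_h(t)\le g_h=\rho_h(m_h)\le\rho_h(s)$, and (16) follows. Suppose that $\psi_h^*=1$ in case (b). Then $k=\gamma_h=0$, and (16) again follows from monotonicity.

*The test continues.* What remains is (a) with $\psi_h^*=0$ and (b) with $\psi_h^*<1$. By (10) and (15),
$$
\begin{aligned}
&\text{in (a):}&&\gamma_{hx}\le c_h=\gamma_h-1\le k-1&&\text{for all }x,\\
&\text{in (b):}&&\gamma_{hx}=c_h\ge\gamma_h-1\ge k-1&&\text{for }\mu\text{-almost all }x\text{ with }m_{hx}>0.
\end{aligned} \tag{17}
$$

Take any $f\ge0$ with integral $t$. Put $\bar f(x)=\min\{f(x),m_{hx}\}$ in case (a) and $\bar f(x)=\max\{f(x),m_{hx}\}$ in case (b). The integral of $\bar f$ is finite. By (15), it is at most $m_h$ in (a) and at least $m_h$ in (b). In both cases, $s$ lies between the integrals of $f$ and $\bar f$, so some convex combination $\tilde f$ of $f$ and $\bar f$ has integral $s$.

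At every $x$ with $\tilde f(x)\ne f(x)$,
$$
m_{hx}\le\tilde f(x)<f(x)\quad\text{in (a)},\qquad
0\le f(x)<\tilde f(x)\le m_{hx}\quad\text{in (b)}.
$$
In view of (17), the claim for $k-1$ applies to the history $hx$ for $\mu$-almost all such $x$. It gives
$$
\rho_{hx}(f(x))\le\rho_{hx}(\tilde f(x))+(k-1)\bigl(f(x)-\tilde f(x)\bigr),
$$
which is trivially true where $\tilde f(x)=f(x)$. Integrating and taking the supremum over $f$ yields $d_h(t)\le d_h(s)+(k-1)(t-s)$. Therefore,
$$
\rho_h(t)\le t+d_h(t)\le s+d_h(s)+k(t-s).
$$

This is (16) whenever $\rho_h(s)=s+d_h(s)$. In case (b) that equality always holds, since $\psi_h^*<1$ and (9) imply $s+d_h(s)\le m_h+d_h(m_h)\le g_h$. In case (a), the only other possibility is $\rho_h(s)=g_h\ge\rho_h(t)$, and then (16) holds because $k(t-s)\ge0$. ∎

## C Proof of Theorem 1

*Step 1: $Q_h$ attains the supremum in (6).* Let $P_0\in\mathcal M_\mu$. Applying Lemma 2 at $hx$ with $t=z_0^hp_0(x)$ and integrating gives
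$$
\int\rho(z_0^hp_0,z_1^hp_1,z_2^hp_2)\,\mathrm d\mu
\le\int\rho(\mathbf z^{hx})\,\mu(\mathrm dx)
+z_0^h\Bigl(\int\gamma_{hx}\,P_0(\mathrm dx)-\int\gamma_{hx}\,Q_h(\mathrm dx)\Bigr).
$$
By (10), the last bracket is at most $c_h-c_h=0$. Since $P_0=Q_h$ is feasible in (6), it follows that
$$
d(\mathbf z^h)=\int\rho(\mathbf z^{hx})\,\mu(\mathrm dx). \tag{18}
$$

*Step 2: $\pi^*$ is a best response to $\mathbb Q_0$.* Let $\pi$ be any policy, with weights $w_h$ as in (1). By (2), (3) and (7),
$$
L(\pi,\mathbb Q_0)=\sum_{n\ge0}\int_{\mathcal X^n}w_h\ell_h\,\mu^n(\mathrm dh),\qquad
\ell_h:=\psi_h\bigl(\lambda_1z_1^h(1-\delta_h)+\lambda_2z_2^h\delta_h\bigr)+(1-\psi_h)z_0^h .
$$
A minimum is at most any weighted average of its arguments. Hence, (5) and (18) give
$$
\rho(\mathbf z^h)\le\ell_h+(1-\psi_h)\int\rho(\mathbf z^{hx})\,\mu(\mathrm dx), \tag{19}
$$
and by (9), equality holds for $\pi=\pi^*$.

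Put $a_n=\int_{\mathcal X^n}w_h\,\rho(\mathbf z^h)\,\mu^n(\mathrm dh)$. Then $a_0=\rho(1,1,1)$, and the bound $\rho(\mathbf z)\le\sqrt{\lambda_1\lambda_2z_1z_2}$ shows that $0\le a_n\le\sqrt{\lambda_1\lambda_2}\,\beta^n\to0$. Multiplying (19) by $w_h$ and integrating over $\mathcal X^n$ yields
$$
a_n-a_{n+1}\le\int_{\mathcal X^n}w_h\ell_h\,\mu^n(\mathrm dh).
$$
Summing over $n$ gives $\rho(1,1,1)\le L(\pi,\mathbb Q_0)$, with equality for $\pi=\pi^*$.

*Step 3: $\mathbb Q_0$ is a best response to $\pi^*$.* Let $w_h^*$ be the weights of $\pi^*$. By (8) and (10), $\gamma_h\ge(1-\psi_h^*)(1+\gamma_{hx})$ for all $h$ and $x$, so that
$$
w_h^*(1-\psi_h^*)\le w_h^*\gamma_h-w_{hx}^*\gamma_{hx}.
$$
Summing along the initial segments $\mathbf x_n$ of an arbitrary sequence gives
$$
\sum_{n\ge0}w^*_{\mathbf x_n}\bigl(1-\psi^*_{\mathbf x_n}\bigr)\le\gamma_\varnothing=\gamma(\pi^*,\mathbb Q_0)<\infty .
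$$
In particular, $\pi^*$ stops almost surely on every sequence. Taking the expectation under any $\mathbb P$ shows that $\gamma(\pi^*,\mathbb P)\le\gamma(\pi^*,\mathbb Q_0)$. The error probabilities do not depend on $\mathbb P$, so $L(\pi^*,\mathbb P)\le L(\pi^*,\mathbb Q_0)$. Together with Step 2, this proves (11). ∎

## References

[1] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1), 1965.

[2] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3), 1963.

[3] M. Fauß and H. V. Poor. Fading boundaries: On a nonparametric variant of the Kiefer–Weiss problem. arXiv:2010.12094, 2020.

[4] M. Fauss, H. V. Poor, and A. M. Zoubir. The nonparametric Kiefer–Weiss problem. arXiv:2605.31465, 2026.

[5] M. Fauß, A. M. Zoubir, and H. V. Poor. Minimax optimal sequential hypothesis tests for Markov processes. *Annals of Statistics*, 48(5), 2020. arXiv:1811.04286.

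[6] T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[7] T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15(1), 1967.

[8] J. Kiefer and L. Weiss. Some properties of generalized sequential probability ratio tests. *Annals of Mathematical Statistics*, 28(1), 1957.

[9] A. Novikov. Optimal sequential multiple hypothesis tests. *Kybernetika*, 45(2), 2009. arXiv:0811.1297.
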